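\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[On the exact stability range of the relaxed SUCPA-map]{On the exact range of global stability of the relaxed SUCPA-map for any number of classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hansen, Vera, Estienne, Ferrer and Piantanida proved that, for two classes, every orbit of the SUCPA calibration algorithm converges to a point on a line of fixed points. Since SUCPA is a form of Sinkhorn's iteration, classical results give the same conclusion for $K$ classes. We determine exactly how far the step can be lengthened before this global stability is lost. For every $K$, every prior and every positive score matrix $P$, the algorithm with its step multiplied by $\eta>0$ converges from all initial conditions if and only if $\eta<2$, or $\eta=2$ and $\rank P=K$. At $\eta=2$ every orbit is asymptotically of period at most two, up to a uniform drift along the line. For $\eta<2$ we also obtain explicit global rates, robustness to variable and nonlinear steps, and convergence of the calibrated scores when $P$ has zeros. The usual Lyapunov functions can increase for every $\eta>1$. We replace them by a chi-square divergence, which has a majorant symmetric about the ordinary update.
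\end{abstract}
\maketitle

\section{Introduction}

When a difference equation is used as an algorithm, one wants it to converge from every initial condition. One also wants to know its stability margin, that is, how much each step may be enlarged or distorted without losing that property. Linearization answers the second question only near the fixed points. This paper answers it globally for a non-hyperbolic map that arises in the calibration of classifiers.

\subsection{SUCPA and matrix scaling}

The SUCPA algorithm \cite{sucpa} adds a bias vector $\bb\in\R^K$ to the log-scores of a classifier. It iterates $\bb\mapsto\ff(\bb)$ so that the average posterior comes to match a given prior. For $K=2$, Hansen et al.\ \cite[Theorems 4.1 and 4.2]{source} proved that the fixed points form a single line and that each orbit converges to one of them. They conjectured both statements for all $K$.

The map $\ff$ is a row normalization followed by a column normalization, written in logarithmic coordinates. The two conjectures therefore follow from the work of Sinkhorn \cite{Sinkhorn} and of Franklin and Lorenz \cite{FL}, and we claim no novelty for them. Much more is now known about this iteration. Its local rate is determined in \cite{Knight,Qu}, and He \cite{He} gives a global bound in terms of the spectral gap at the solution. For matrices with zeros, convergence without a fixed point is treated in \cite{GR,BV}, and a sharp sublinear rate in \cite{Wang}. All these results concern the ordinary step.

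\subsection{Relaxation of the step}

Thibault et al.\ \cite{Thibault} relax both normalizations by a common factor. They prove local convergence for factors in $(0,2)$, and enforce global convergence by reducing the factor adaptively. The momentum method of Chen and Xu \cite{CX} is likewise protected by a descent test.

The closest earlier result for a fixed factor is due to Lehmann et al.\ \cite[Theorem 3]{Lehmann}. They also relax both normalizations, and prove global convergence for factors below $2/(1+\sqrt\tau)$, where $\tau<1$ is the contraction constant in \eqref{eq:tau} below. SUCPA has only the class biases as variables, so its natural relaxation is
\[
\bb\mapsto\bb+\eta\,(\ff(\bb)-\bb).
\]
For this map their argument gives the range $\eta<2/(1+\tau)$. Both thresholds tend to $1$ as $\tau\to1$, which is the regime of a confident classifier.

We show that the true threshold for the relaxed SUCPA-map is $2$ for all data, and we describe the dynamics at the threshold. The convergence theorem of \cite{source} is the case $K=2$, $\eta=1$. Neither of the two standard tools suffices: for every $\eta>1$, there are data for which a step increases the Hilbert distance to the fixed points, and data for which it increases the cross-entropy. The new ingredient is the inequality of Lemma~\ref{lem:key}.

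Section~\ref{sec:map} defines the map and Section~\ref{sec:general} collects its basic properties. Section~\ref{sec:main} states and proves the main results. Examples are given in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:concl}.

\section{The relaxed SUCPA-map}\label{sec:map}

Fix $K\ge2$ and positive integers $N_1,\dots,N_K$ with sum $N$. The prior is $p_k=N_k/N\ge1/N$. The score matrix $P\in\R^{N\times K}$ is row-stochastic, and its entries are positive unless we say otherwise. Products, quotients and functions of vectors are taken entrywise.

\begin{defn}
The \emph{SUCPA-map} $\ff$ and the \emph{relaxed SUCPA-map} $\ff_\eta$, $\eta>0$, are
\[
f_k(\bb)=-\log\Bigg(\frac1{N_k}\sum_{i=1}^N\frac{P_{ik}}{\sum_jP_{ij}e^{\beta_j}}\Bigg),
\qquad \ff_\eta(\bb)=(1-\eta)\bb+\eta\,\ff(\bb).
\]
\end{defn}

\begin{defn}
To each $\bb\in\R^K$ we associate
\[
A_{ik}=\frac{P_{ik}e^{\beta_k}}{\sum_jP_{ij}e^{\beta_j}},\quad
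q_k=\frac1N\sum_iA_{ik},\quad
B_{ki}=\frac{A_{ik}}{Nq_k},\quad
r=\frac pq,\quad \delta=\log r .
\]
\end{defn}

The rows $A_i$ of $A$ are the calibrated posteriors, and $q$ is their average. Both $A$ and $B$ are row-stochastic. None of these quantities changes when a multiple of $\one=[1,\dots,1]$ is added to $\bb$. We have
\[
\ff_\eta(\bb)=\bb+\eta\,\delta(\bb),
\]
so for every $\eta>0$ the fixed points are the solutions of $q=p$.

If primes denote values at $\bb'=\bb+s$, substitution gives the update rule
\begin{equation}\label{eq:update}
A'_{ik}=\frac{A_{ik}e^{s_k}}{Z_i},\qquad r'=\frac{r\,e^{-s}}{B(1/Z)},\qquad\text{where } Z=Ae^{s}.
\end{equation}
Along a sequence $\bb^{[t]}$, vectors and matrices carry the superscript $[t]$ and scalars the subscript $t$.

\section{General properties of the relaxed map}\label{sec:general}

The facts in this section are classical or elementary. Write $\osc x=\max_kx_k-\min_kx_k$, which is a norm on $\R^K/\R\one$, and put
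\begin{equation}\label{eq:tau}
L=\max_{i,l,j,k}\log\frac{P_{ij}P_{lk}}{P_{ik}P_{lj}},\qquad \tau=\tanh^2(L/4)<1 .
\end{equation}
We use the Birkhoff--Hopf theorem \cite{EN} in the following form. If $Q$ is a positive matrix whose cross-ratios $Q_{ij}Q_{lk}/(Q_{ik}Q_{lj})$ are at most $e^L$, then
\begin{equation}\label{eq:BH}
\osc(\log Qe^x-\log Qe^y)\le\tanh(L/4)\osc(x-y).
\end{equation}

\subsection{The line of fixed points}

\begin{lemma}[\cite{Sinkhorn,FL}]\label{lem:line}
The fixed points form a line $\mathcal S=\bb^*+\R\one$. The distance $d(\bb)=\osc(\bb-\bb^*)$ satisfies
\[
(1-\tau)\,d(\bb)\le\osc\delta(\bb)\le2\,d(\bb),\qquad d(\ff(\bb))\le L .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:BH} for $P$ and $P^\top$, the map $\ff$ induces a $\tau$-contraction of $\R^K/\R\one$. Hence $\delta$ is a constant vector on exactly one line $\bb^*+\R\one$. The constant is zero because $\sum_kp_ke^{-\delta_k}=1$. The bounds on $\osc\delta$ follow from the triangle inequality.

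Finally, for every $\bb$ the number $(N_j/N_k)e^{f_k(\bb)-f_j(\bb)}$ is a weighted mean of the ratios $P_{ij}/P_{ik}$. So $f_k-f_j$ takes its values in an interval of length at most $L$, which contains $\beta_k^*-\beta_j^*$.
\end{proof}

Stars will denote values at $\bb^*$. By \eqref{eq:update}, with $d=d(\bb)$,
\begin{equation}\label{eq:compare}
e^{-d}A^*\le A\le e^{d}A^*,\qquad e^{-d}p\le q\le e^dp .
\end{equation}

\subsection{The Jacobian matrix}

Differentiation shows that the Jacobian matrix of $\ff$ is $J=BA$. Let $\langle x,y\rangle_q=\sum_kq_kx_ky_k$. The matrix
\[
M_{jk}=q_jJ_{jk}=\frac1N\sum_iA_{ij}A_{ik}
\]
is symmetric and positive semidefinite, has nonnegative entries, and has row sums $q_j$. For every $x\in\R^K$,
\begin{equation}\label{eq:dirichlet}
\langle x,(I-J)x\rangle_q=\frac1N\sum_i\Var_{A_i}(x).
\end{equation}

\begin{lemma}\label{lem:J}
The eigenvalues of $J(\bb)$ satisfy $1=\mu_1>\tau\ge\mu_2\ge\dots\ge\mu_K\ge0$, and exactly $\rank P$ of them are positive. Moreover,
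\[
\langle x,(I-J)x\rangle_q\ge(1-\mu_2)\Var_q(x).
\]
\end{lemma}

\begin{proof}
The matrix $J$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_q$. It fixes $\one$, and $\rank J=\rank A=\rank P$. The matrices $A$ and $B$ have the same cross-ratios as $P$. Differentiating \eqref{eq:BH} at $x=y=0$ for each of them gives $\osc(Jx)\le\tau\osc x$, so $\mu_2\le\tau$. The last claim is the spectral theorem.
\end{proof}

\subsection{The chi-square discrepancy}

\begin{defn}
We set
\[
V=\sum_kp_kr_k=\langle r,r\rangle_q,\qquad \chi=\sqrt{V-1},\qquad E=\langle r,(I-J)r\rangle_q\ge0 .
\]
\end{defn}

Thus $\chi^2=\Var_q(r)=\sum_k(p_k-q_k)^2/q_k$. For a probability vector $a$ and a real vector $x$, symmetrization gives
\begin{equation}\label{eq:cosh}
\Big(\sum_ka_ke^{x_k}\Big)\Big(\sum_ka_ke^{-x_k}\Big)
=\sum_{j,k}a_ja_k\cosh(x_j-x_k)\ge1+(\min a)^2(\osc x)^2 .
\end{equation}

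\begin{lemma}\label{lem:bounds}
We have $V=\sum_{j,k}p_jp_k\cosh(\delta_j-\delta_k)$, and
\[
1/N\le r_k\le NV,\qquad \|\delta\|_\infty\le\osc\delta\le N\chi .
\]
\end{lemma}

\begin{proof}
The bounds on $r_k$ follow from $q_k\le1$ and $p_kr_k\le V$. Since $\sum_kp_ke^{-\delta_k}=1$, we have $\min\delta\le0\le\max\delta$. The rest is \eqref{eq:cosh} with $a=p$ and $x=\delta$.
\end{proof}

\section{The case of $K$ classes}\label{sec:main}

\subsection{Main results}

\subsubsection{About the convergence}

\begin{thm}\label{thm:main}
Let $K\ge2$, $P>0$ and $\eta>0$. All orbits of $\ff_\eta$ converge if and only if
\[
\eta<2,\qquad\text{or}\qquad \eta=2\ \text{ and }\ \rank P=K .
\]
More precisely, let $\bb^{[t+1]}=\ff_\eta(\bb^{[t]})$.
\begin{itemize}
\item[(i)] If $\eta<2$, the orbit converges to a point $\bb^{[\infty]}\in\mathcal S$. With $\kappa=\sqrt{1-\eta(2-\eta)(1-\tau)}$,
\[
\chi_t\le\kappa^t\chi_0,\qquad
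\|\bb^{[t]}-\bb^{[\infty]}\|_\infty\le\frac{\eta N\chi_0}{1-\kappa}\,\kappa^t .
\]
\item[(ii)] If $\eta=2$, the limit $c=\lim_t\log V_t\ge0$ exists, and $\bb^{[t]}-tc\,\one$ converges geometrically along even $t$ and along odd $t$. If $c=0$, the whole orbit converges geometrically to a point of $\mathcal S$. One has $c=0$ for all initial conditions if and only if $\rank P=K$.
\item[(iii)] If $\eta>2$ and $d_0>R:=\eta L/(\eta-2)$, then $d_t\ge(\eta-1)^t(d_0-R)\to\infty$.
\end{itemize}
\end{thm}

Part (i) is a special case of a robustness property of $\ff$ itself. Global stability survives arbitrary errors in the step, provided that their relative size stays below one for each pair of classes.

\begin{thm}\label{thm:robust}
Let $\bb^{[t+1]}=\ff(\bb^{[t]})+u^{[t]}$, where for some $\theta_t\in[0,1]$,
\[
\big|u_j^{[t]}-u_k^{[t]}\big|\le\theta_t\,\big|\delta_j^{[t]}-\delta_k^{[t]}\big|\qquad\text{for all } j,k .
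\]
Then
\[
\chi_{t+1}^2\le\big(1-(1-\theta_t^2)(1-\tau)\big)\chi_t^2 .
\]
If $\sum_t(1-\theta_t^2)=\infty$, then $d_t\to0$. If $\sup_t\theta_t<1$ and $\|u^{[t]}\|_\infty=O(\|\delta^{[t]}\|_\infty)$, then $\bb^{[t]}$ converges geometrically to a point of $\mathcal S$.
\end{thm}

This covers every rule for choosing factors $\eta_t\in[\varepsilon,2-\varepsilon]$, with $\varepsilon>0$. It also covers nonlinear steps $\beta_k\mapsto\beta_k+\psi_t(\delta_k)$, where $\psi_t(0)=0$ and $\varepsilon\le\psi_t'\le2-\varepsilon$.

Now suppose that $P\ge0$ has no zero column. The definitions of Section~\ref{sec:map} still make sense, and \eqref{eq:update}, \eqref{eq:dirichlet} and Lemma~\ref{lem:bounds} still hold, but fixed points need not exist. Let $\mathcal A$ be the set of row-stochastic matrices that vanish wherever $P$ does. The averages $\frac1N\sum_iQ_i$, for $Q\in\mathcal A$, form a compact convex set. Let $\hat q$ be the unique point of this set that minimizes $\KL(\cdot\|p)$, where $\KL(a\|b)=\sum_ka_k\log(a_k/b_k)$. Let $\hat{\mathcal A}$ consist of the $Q\in\mathcal A$ with average $\hat q$.

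\begin{thm}\label{thm:zeros}
Let $P\ge0$ have no zero column, and let $0<\eta<2$. Along every orbit of $\ff_\eta$, the matrices $A^{[t]}$ converge to the unique minimizer of $\sum_i\KL(Q_i\|P_i)$ over $Q\in\hat{\mathcal A}$. The orbit itself converges if and only if $\ff$ has a fixed point.
\end{thm}

For $\eta=1$, the convergence of $A^{[t]}$ is known \cite{GR,BV}.

\subsubsection{About the Jacobian matrix and the rate}

We return to $P>0$. The constant $\tau$ can be very pessimistic. The next result replaces it by the spectral gap $g=1-\mu_2^*$ on the line of fixed points.

\begin{thm}\label{thm:rate}
Let $0<\eta<2$, and consider any orbit of $\ff_\eta$.
\begin{itemize}
\item[(i)] $\displaystyle\limsup_{t\to\infty}\|\bb^{[t]}-\bb^{[\infty]}\|_\infty^{1/t}\le\rho(\eta):=\max_{k\ge2}|1-\eta+\eta\mu_k^*|$.
\item[(ii)] There is a constant $C$, depending only on $N$ and $\eta$, such that for $0<\varepsilon<1$,
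\[
\chi_t\le\varepsilon\qquad\text{whenever}\qquad t\ge C\,\frac{1+d_0+\log(1/\varepsilon)}{g}.
\]
\end{itemize}
\end{thm}

The factor $\eta=2/(1+g)$ is thus always globally convergent. It gives $\rho=(1-g)/(1+g)$, against $\rho(1)=1-g$, at the same cost per step. Part (ii) carries the form of He's bound \cite[Theorem 1.1]{He} to the whole range $0<\eta<2$. At $\eta=1$, He's dependence on the dimension is better than ours.

\subsubsection{Auxiliary inequalities}

The first lemma bounds $V$ by a function that agrees with it at $\bb$ and is even about $\ff(\bb)$. That a symmetric majorant permits a doubled step is an old observation for quadratic majorants \cite{dLH}. For $u=0$, the monotonicity of $V$ is an instance of the data-processing inequality.

\begin{lemma}\label{lem:key}
Let $P\ge0$ have no zero column. For all $\bb,u\in\R^K$,
\begin{equation}\label{eq:key}
V\big(\ff(\bb)+u\big)\le\sum_{j,k}M_{jk}\,r_jr_k\cosh(u_j-u_k),
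\end{equation}
where $M$ and $r$ are evaluated at $\bb$. If $\theta\in[0,1]$ and $|u_j-u_k|\le\theta|\delta_j-\delta_k|$ for all $j,k$, then
\begin{equation}\label{eq:descent}
V\big(\ff(\bb)+u\big)\le V(\bb)-(1-\theta^2)E(\bb).
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:update} with $s=\delta+u$, so that $Z=A(re^u)$. A harmonic mean is at most the corresponding arithmetic mean. Hence
\[
r'=\frac{e^{-u}}{B(1/Z)}\le e^{-u}\,BZ=e^{-u}J(re^u).
\]
Multiply the $j$th entry by $p_j=q_jr_j$ and sum over $j$. This gives $V'\le\sum_{j,k}M_{jk}r_jr_ke^{u_k-u_j}$, which is \eqref{eq:key} because $M$ is symmetric.

The power series of $\cosh$ shows that $\cosh(\theta x)\le\theta^2\cosh x+1-\theta^2$. Also,
\[
\sum_{j,k}M_{jk}r_jr_k\cosh(\delta_j-\delta_k)=\sum_{j,k}M_{jk}\frac{r_j^2+r_k^2}2=V,
\qquad \sum_{j,k}M_{jk}r_jr_k=V-E .
\]
Therefore $V'\le\theta^2V+(1-\theta^2)(V-E)$, which is \eqref{eq:descent}.
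\end{proof}

The map $\ff_\eta$ corresponds to $u=(\eta-1)\delta$. For $0<\eta\le2$ we obtain
\begin{equation}\label{eq:descent-eta}
V_{t+1}\le V_t-\eta(2-\eta)E_t .
\end{equation}

The classical Lyapunov function of matrix scaling \cite{Csiszar,Thibault} is
\[
G_Q(\bb)=\frac1N\sum_i\KL\big(Q_i\|A_i(\bb)\big)\ge0,\qquad Q\in\hat{\mathcal A}.
\]
It can increase when $\eta>1$. The second lemma shows that the increases are controlled by the decrease of $V$. Put $H(\bb)=\KL(q\|\hat q)+\KL(\hat q\|q)$.

\begin{lemma}\label{lem:entropy}
Let $P\ge0$ have no zero column, $0<\eta<2$ and $Q\in\hat{\mathcal A}$. Then
\begin{equation}\label{eq:G}
G_Q(\ff_\eta(\bb))\le G_Q(\bb)-\eta H(\bb)+\eta N^2E(\bb).
\end{equation}
Along every orbit,
\begin{equation}\label{eq:sumH}
\sum_{t\ge0}E_t\le\frac{\chi_0^2}{\eta(2-\eta)},\qquad
\sum_{t\ge0}H_t\le\frac{G_Q(\bb^{[0]})}{\eta}+\frac{N^2\chi_0^2}{\eta(2-\eta)} .
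\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:update},
\begin{equation}\label{eq:Gdiff}
G_Q(\bb+s)-G_Q(\bb)=\frac1N\sum_i\log(Ae^s)_i-\sum_k\hat q_ks_k .
\end{equation}
Let $m_i$ and $v_i$ be the mean and variance of $r$ under $A_i$. Since $r_k\ge1/N$, Taylor's formula for the logarithm at $m_i$ gives $\log m_i\le(A\delta)_i+N^2v_i/2$. By Jensen's inequality,
\[
\frac1\eta\log(Ar^\eta)_i\le\frac12\log(m_i^2+v_i)\le\log m_i+\frac{v_i}{2m_i^2}\le(A\delta)_i+N^2v_i .
\]
By \eqref{eq:dirichlet}, the average of the $v_i$ is $E$. So for $s=\eta\delta$, the quantity \eqref{eq:Gdiff} is at most $\eta\sum_k(q_k-\hat q_k)\delta_k+\eta N^2E$.

The point $\hat q$ minimizes $\KL(\cdot\|p)$ on a convex set containing $q$. Csisz\'ar's inequality \cite[Theorem 2.2]{Csiszar} then states that $\KL(q\|p)\ge\KL(q\|\hat q)+\KL(\hat q\|p)$. Consequently,
\[
\sum_k(q_k-\hat q_k)\delta_k=\KL(\hat q\|p)-\KL(q\|p)-\KL(\hat q\|q)\le-H .
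\]
This proves \eqref{eq:G}. Summing \eqref{eq:descent-eta} and \eqref{eq:G} over $t$ gives \eqref{eq:sumH}.
\end{proof}

The last lemma is needed only for Theorem~\ref{thm:rate}(ii). It is due to He \cite{He} for uniform weights, and we repeat that argument with the weights $p$. For $P>0$ and $x=e^{\bb-\bb^*}$, let
\[
W(\bb)=\|x\|_p^2\,\|1/x\|_p^2\ge1,\qquad\text{where } \|x\|_p^2=\sum_kp_kx_k^2 .
\]

\begin{lemma}[He]\label{lem:He}
$W(\ff(\bb))-1\le(1-g/2)\,(W(\bb)-1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:update} at $\bb^*$, the vector $\tilde x=e^{\ff(\bb)-\bb^*}$ equals $1/B^*(1/A^*x)$. Comparing harmonic and arithmetic means gives $\tilde x\le J^*x$ and $1/\tilde x\le J^*(1/x)$.

Put $\lambda=(\mu_2^*)^2$, $a=\|x\|_p^2$ and $\bar a=\langle x,\one\rangle_p^2\le a$. Define $b$ and $\bar b\le b$ in the same way from $1/x$. By the spectral theorem, and since $(a-\bar a)(b-\bar b)\ge0$,
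\[
W(\ff(\bb))\le\big(\lambda a+(1-\lambda)\bar a\big)\big(\lambda b+(1-\lambda)\bar b\big)\le\lambda W+(1-\lambda)\bar a\bar b .
\]
The identity in \eqref{eq:cosh}, Jensen's inequality and $2\cosh^2y=1+\cosh2y$ give $\bar a\bar b\le(1+W)/2$. The claim follows because $1-\lambda\ge g$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Lemma~\ref{lem:J} gives $E\ge(1-\tau)\chi^2$, so \eqref{eq:descent} yields the recursion for $\chi_t^2$. If $\sum_t(1-\theta_t^2)=\infty$, then $\chi_t\to0$. By Lemmas~\ref{lem:line} and~\ref{lem:bounds},
\begin{equation}\label{eq:d-chi}
d\le N\chi/(1-\tau),
\end{equation}
so $d_t\to0$. Under the last hypotheses, $\chi_t$ decays geometrically and the increments $\delta^{[t]}+u^{[t]}$ are $O(\chi_t)$. Hence $\bb^{[t]}$ converges geometrically, and its limit lies in $\mathcal S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
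(i) Apply Theorem~\ref{thm:robust} with $u=(\eta-1)\delta$ and $\theta_t=|1-\eta|$. Then sum the bounds $\|\bb^{[t+1]}-\bb^{[t]}\|_\infty\le\eta N\chi_t$.

(iii) We have
\[
\ff_\eta(\bb)-\bb^*=(1-\eta)(\bb-\bb^*)+\eta(\ff(\bb)-\bb^*).
\]
Lemma~\ref{lem:line} therefore gives $d_{t+1}\ge(\eta-1)d_t-\eta L$, that is, $d_{t+1}-R\ge(\eta-1)(d_t-R)$.

(ii) By \eqref{eq:descent-eta}, $V_t$ is nonincreasing, so $c$ exists. By \eqref{eq:d-chi}, the orbit stays in a compact subset of $\R^K/\R\one$. On this set the entries of $B$ and $q$ are at least some $b>0$. The positive eigenvalues of $J$ are at least some $m>0$, since they vary continuously and their number is constant.

\emph{Step 1: the row factors become equal.} Primes denote values at the next iterate. Here $s=2\delta$, so $Z=Ar^2$, and the average of the entries of $Z$ is $V$. Put
\[
h=\frac1{B(1/Z)},\qquad z=\frac ZV-\one=A\Big(\frac{r^2}V-\one\Big).
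\]
Then \eqref{eq:update} gives
\begin{equation}\label{eq:two}
rr'=h,\qquad V'=\sum_kq_kh_k,\qquad ZZ'=Ah^2 .
\end{equation}
Since also $V=\sum_kq_k(BZ)_k$, inequality \eqref{eq:cosh} implies
\[
V-V'=\sum_kq_kh_k\Big[(BZ)_k\,\big(B(1/Z)\big)_k-1\Big]\ge V'\,b^2(\osc\log Z)^2 .
\]
Thus $\osc\log Z^{[t]}\to0$, and so $z^{[t]}\to0$.

\emph{Step 2: they do so geometrically.} Let $|\cdot|$ be the Euclidean norm. As $A$ and $B$ are stochastic, the following expansions hold uniformly for small $z$:
\[
h=V\big(\one+Bz+O(|z|^2)\big),\qquad
Z'=\frac{Ah^2}{Z}=V\big(\one+(2AB-I)z+O(|z|^2)\big).
\]
The matrix $AB=A\,\mathrm{diag}(Nq)^{-1}A^\top$ is symmetric and stochastic, and $z\perp\one$. Averaging the second expansion gives $V'=V(1+O(|z|^2))$. Hence
\[
z'=(2AB-I)z+O(|z|^2).
\]
The matrix $AB$ has the same range as $A$ and the same positive eigenvalues as $J$. The vector $z$ lies in that range and is orthogonal to $\one$. It is therefore a combination of eigenvectors with eigenvalues in $[m,\tau]$, and
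\[
|z'|\le\max\{1-2m,\;2\tau-1,\;0\}\,|z|+O(|z|^2).
\]
Together with Step 1, this shows that $z^{[t]}\to0$ geometrically. By the expansions, $\log V_t\to c$ and $\log h^{[t]}\to c\one$ geometrically as well.

By \eqref{eq:two}, $\bb^{[t+2]}-\bb^{[t]}=2\log h^{[t]}$. This proves the claim about even and odd times. If $c=0$, then $\chi_t^2=V_t-1$ decays geometrically, and the orbit converges as in (i).

\emph{Step 3: full rank.} If $\rank P=K$, then $J\ge mI$ as a self-adjoint operator. For $y=r^2/V-\one$ this gives
\[
mb\,|y|^2\le\langle y,Jy\rangle_q=|z|^2/N .
\]
Hence $y^{[t]}\to0$ and $\osc\delta^{[t]}\to0$. By Lemma~\ref{lem:bounds}, $V_t\to1$, so $c=0$.

\emph{Step 4: deficient rank.} Suppose that $Pv=0$ with $v\ne0$. For positive $x$, let $F(x)=\exp\ff(\log x)$, and let $\bar F(x)$ be $F(x)$ normalized to have sum one. The vector $F(x)$ depends only on $Px$. Since $d(\ff(\bb))\le L$, the entries of $\bar F$ are bounded below by some $a>0$.

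The continuous map $x\mapsto\sqrt{v^2+\bar F(x)^2}$ sends the box $[a,1+\|v\|_\infty]^K$ into itself. By Brouwer's theorem it has a fixed point $x$. Then $x\pm v>0$ and $(x+v)(x-v)=\bar F(x)^2$. It follows that
\[
\exp\ff_2\big(\log(x\pm v)\big)=\frac{F(x)^2}{x\pm v}
\]
is a positive multiple of $x\mp v$. The vectors $x+v$ and $x-v$ are distinct and have the same nonzero image under $P$, so they are not proportional. The orbit of $\log(x+v)$ therefore alternates between two distinct lines parallel to $\mathcal S$. It does not converge, so it has $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
By \eqref{eq:sumH}, $q^{[t]}\to\hat q$. Let $Q$ be an accumulation point of $A^{[t]}$. Then $Q\in\hat{\mathcal A}$, and $G_Q(\bb^{[t]})\to0$ along a subsequence. By Lemma~\ref{lem:entropy}, the increases of $G_Q(\bb^{[t]})$ are summable, so the whole sequence tends to zero. Hence $A^{[t]}\to Q$.

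For any $\tilde Q\in\hat{\mathcal A}$, formula \eqref{eq:Gdiff} shows that $G_{\tilde Q}-G_Q$ is constant on $\R^K$. Letting $t\to\infty$ along the orbit shows that the constant is nonnegative. At $\bb=0$ we have $A=P$, so $Q$ is the stated minimizer. It is unique by strict convexity.

The limit of a convergent orbit is a fixed point. Conversely, let $\bb^*$ be a fixed point. Then $\hat q=p$, and the first part applied to the constant orbit gives $Q=A^*$. In particular, $Q$ has the same support as $P$.

Join two classes $j,k$ when $P_{ij}P_{ik}>0$ for some $i$, and let $\Gamma$ be a connected component of this graph. Convergence of the ratios $A^{[t]}_{ij}/A^{[t]}_{ik}$ along the edges shows that $\beta_j^{[t]}-\beta_k^{[t]}$ converges for all $j,k\in\Gamma$.

Each row of $P$ is supported either inside or outside $\Gamma$. So $\sum_{k\in\Gamma}q_k$ is independent of $\bb$, and it equals $\sum_{k\in\Gamma}p_k$. By the log-sum inequality, $\sum_{k\in\Gamma}p_k\delta_k\ge0$. Added over all components, these quantities give $\KL(p\|q)\le H$, so each is summable along the orbit. Thus $\sum_{k\in\Gamma}p_k\beta_k^{[t]}$ converges. Together with the convergence of the differences, this shows that every coordinate converges.
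\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) The map induced by $\ff_\eta$ on $\R^K/\R\one$ is smooth. By Lemma~\ref{lem:J}, its derivative at the fixed point has operator norm $\rho(\eta)<1$ for the norm $\sqrt{\Var_p}$. Since the orbit converges, $\limsup_td_t^{1/t}\le\rho(\eta)$. The increments are at most $2\eta d_t$ in the supremum norm, and the claim follows by summation.

(ii) Below, $C$ denotes constants that depend only on $N$ and $\eta$. Put $\theta=|1-\eta|$.

\emph{Step 1: an initial phase.} The entries of $Ar$ are positive and have average one, so $(Ar)_i\le N$. By \eqref{eq:key} and Jensen's inequality,
\[
V(\ff_\eta(\bb))\le\frac1N\sum_i(Ar^{1+\theta})_i\,(Ar^{1-\theta})_i
\le N^{1-\theta}\sum_kp_kr_k^\theta\le N^{1-\theta}V^\theta .
\]
By \eqref{eq:compare}, $V_0\le e^{d_0}$. Hence $\log V_t\le\log N+\theta^td_0$, and Lemma~\ref{lem:bounds} gives
\[
\osc\delta^{[t]}\le3\log N+\theta^td_0 .
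\]
Let $T$ be the first time with $\theta^Td_0\le1$. Then $T\le\sum_{t<T}\theta^td_0\le Cd_0$. Summing the increments gives $d_T\le Cd_0$. Moreover, $V_t\le eN$ for $t\ge T$.

\emph{Step 2: square-summable steps.} For $t\ge T$ we have $q_k=p_k/r_k\ge1/(eN^3)$. Since $\hat q=p$ and $|p_k-q_k|\ge\min(p_k,q_k)|\delta_k|$,
\[
H=\sum_k(p_k-q_k)\delta_k\ge(\osc\delta)^2/C .
\]
By \eqref{eq:compare}, $G_{A^*}\le d$. Applying \eqref{eq:sumH} from time $T$ gives
\begin{equation}\label{eq:squares}
\sum_{t\ge T}(\osc\delta^{[t]})^2\le C(1+d_0).
\end{equation}

\emph{Step 3: few iterates are far from $\mathcal S$.} Let $\varphi(s)=\log W(\bb+s\delta)$. Its second derivative is a sum of two variances of $2\delta$, so $0\le\varphi''\le2(\osc\delta)^2$. The error formula for linear interpolation at $0$ and $1$ gives
\[
\varphi(\eta)\le\varphi(0)+\eta\big(\varphi(1)-\varphi(0)\big)+2(\osc\delta)^2 .
\]
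By Lemma~\ref{lem:He}, it follows that
\[
\log W_{t+1}\le\log W_t-\frac{\eta g}2\Big(1-\frac1{W_t}\Big)+2(\osc\delta^{[t]})^2 .
\]
Sum this over $t\ge T$, using $0\le\log W\le2d$ and \eqref{eq:squares}. We find that $W_t>2$ for at most $C(1+d_0)/g$ times $t\ge T$.

\emph{Step 4: contraction at the other times.} If $W\le2$, then $e^{2d}\le N^2W\le2N^2$. The expression $\Var_a(r)=\min_y\sum_ka_k(r_k-y)^2$ is monotone in the weights. So \eqref{eq:compare}, \eqref{eq:dirichlet} and Lemma~\ref{lem:J} give
\[
E\ge e^{-d}\langle r,(I-J^*)r\rangle_p\ge e^{-d}g\Var_p(r)\ge e^{-2d}g\,\chi^2\ge\frac{g\chi^2}{2N^2}.
\]
By \eqref{eq:descent-eta}, each such time multiplies $\chi^2$ by at most $1-\eta(2-\eta)g/(2N^2)$, and no step increases $\chi^2$. Since $\chi_T^2\le eN$ and $T\le Cd_0$, the claim follows.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Three classes: the distance to the line can increase}

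Let $K=N=3$, and let $P_0$ have rows $[\frac12,\frac12,0]$, $[\frac12,\frac12,0]$ and $[0,0,1]$. For $\bb=[0,-a,-a]$ with $a>0$ we find
\[
\ff(\bb)=[\ell,\ell,-a],\qquad \ell=\log\tfrac{1+e^{-a}}2\ge-\log2 .
\]
If $\eta>1$ and $a$ is large, then $\osc\ff_\eta(\bb)\ge\eta(a-\log2)>\osc\bb$. By continuity, $\osc\ff_\eta(\bb)>\osc\bb$ also holds for positive doubly stochastic $P$ close to $P_0$. For these matrices $\bb^*=0$, so $d(\ff_\eta(\bb))>d(\bb)$. The monotone approach to $\mathcal S$ used in \cite{source,FL} thus fails for every $\eta>1$.

\subsection{An uninformative classifier}

Let every row of $P$ equal $p$. Then $\ff(\bb)=\log(\sum_kp_ke^{\beta_k})\one$, and $\ff_\eta$ multiplies all differences $\beta_j-\beta_k$ by $1-\eta$.

Up to a constant, the cross-entropy is $\log\sum_kp_ke^{\beta_k}-\sum_kp_k\beta_k$. For $K=2$, $\eta>1$ and $\bb=[-a,0]$, one step changes it from $p_1a+O(1)$ to $(\eta-1)p_2a+O(1)$. This is an increase when $p_1<(\eta-1)p_2$ and $a$ is large.

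For $p=[\frac12,\frac12]$ and $\eta=2$, the orbit of $[a,-a]$ is
\[
\bb^{[t]}=(-1)^t[a,-a]+2t\log(\cosh a)\,\one .
\]
This is the drift of Theorem~\ref{thm:main}(ii), with $V_t=\cosh^2a$.

\subsection{Updating one class at a time}

The threshold $2$ depends on all classes being updated together. Let $K\ge3$ and $P_{ik}=p_k=1/K$. Replace $\beta_k$ by $\beta_k+\eta\delta_k$ for one $k$ at a time, in cyclic order. Here $\delta_k\ge\max_j\beta_j-\beta_k-\log K$.

Start with $\beta_1<\dots<\beta_K$ and all consecutive gaps at least $a>0$. For $\eta>1$, the updated $\beta_1$ exceeds $\beta_K$ by at least
\[
(\eta-1)(K-1)a-\eta\log K .
\]
If $\eta>K/(K-1)$ and $a$ is large, this is at least $a$. The configuration then reproduces itself, and the sequence never approaches $\mathcal S$. The mechanism is that of the jumping fleas in Problem 3 of the 2000 International Mathematical Olympiad.

\section{Conclusions}\label{sec:concl}

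Theorem~\ref{thm:main} decides the global stability of the relaxed SUCPA-map for every number of classes, every positive score matrix and every step factor. The threshold is $2$ and does not depend on the data. It differs in general from the threshold $2/(1-\mu_K^*)$ given by linearization. Below it no safeguard is needed, even when the steps vary or the score matrix has zeros.

Our results concern relaxation of the class biases only. They make no claim about the scheme of \cite{Thibault,Lehmann}, which relaxes both normalizations and can be locally faster. We also leave open whether the dependence on $N$ in Theorem~\ref{thm:rate}(ii) can be made logarithmic for $1<\eta<2$.

\end{document}
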